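# On derivatives of the normal cone mapping at abnormal points: exact formulas and a sharp second-order condition

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J53, 90C31, 90C46.

*Key words and phrases.* Generalized equation, graphical derivative, regular coderivative, error bound, 2-regularity, isolated calmness.

## Abstract

We compute the graphical derivative and the regular coderivative of the regular normal cone mapping to a set $q^{-1}(D)$, where $D$ is a closed convex cone and $q$ is a $C^2$ mapping vanishing at the reference point. The formulas hold when the reference normal vector has a Lagrange multiplier and a weighted error bound is satisfied. This bound is strictly weaker than metric subregularity and admits sets with a nonconvex tangent cone.

We also find the exact range of point-based formulas. For polyhedral $D$ and any regular normal vector, the first two derivatives of $q$ at the reference point determine the graphical derivative if and only if an explicit set of singular directions is empty. The same holds for semialgebraic $D$ when a multiplier exists. The formulas are applied to isolated calmness and to mathematical programs with equilibrium constraints.

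## 1 Introduction

Henrion, Kruger and Outrata [15] studied the solution map $S$ of the *generalized equation* (GE)

$$0\in F(x,y)+\widehat N_\Gamma(y),\qquad \Gamma=\{y\in\mathbb R^m\mid q(y)\in D\},\tag{1}$$

where $F[\mathbb R^n\times\mathbb R^m\to\mathbb R^m]$ is of class $C^1$, $q[\mathbb R^m\to\mathbb R^l]$ is of class $C^2$ and $D=\mathbb R^l_-$. Their main result [15, Theorem 6] assumes the Mangasarian–Fromovitz and the Constant Rank qualification conditions (MFCQ and CRCQ). It states that

$$\begin{aligned}T_{\operatorname{Gr}\widehat N_\Gamma}(\bar y,\bar v)&=\{(a,b)\mid b\in H(\lambda)a+N_K(a)\},\\ \widehat N_{\operatorname{Gr}\widehat N_\Gamma}(\bar y,\bar v)&=\{(y^*,v^*)\mid v^*\in K,\ y^*+H(\lambda)v^*\in K^0\},\end{aligned}\tag{2}$$

where $K$ is the critical cone, $\lambda$ is any multiplier for $\bar v$ and $H(\lambda)=\sum_i\lambda_i\nabla^2q_i(\bar y)$.

These assumptions have since been relaxed. Gfrerer and Outrata [11] worked with multipliers depending on the direction $a$, and Chieu and Hien [5] proved the resulting tangent cone formula under the metric subregularity constraint qualification (MSCQ) alone. Still under MSCQ, the formula was extended to the second-order cone [14], to $C^2$-cone reducible sets [10] and to parabolically regular sets [17]. To our knowledge, MSCQ is the weakest assumption in the published results of this kind. It forces the tangent cone to $\Gamma$ to equal the linearized cone, and so it excludes even the set $\{y\in\mathbb R^3\mid y_1^2\le y_3\le y_2^2\}$ at the origin.

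This note goes beyond MSCQ and determines how far one can go with first and second derivatives. We allow $D$ to be any closed convex cone, with $q(\bar y)=0$, and prove two results.

* Theorem 4 computes both cones in (2) when $\bar v$ has a multiplier and a *weighted error bound*, strictly weaker than MSCQ, holds. The formulas contain new terms generated by abnormal multipliers. These terms disappear under MSCQ.
* Theorem 7 gives a condition on $\nabla q(\bar y)$ and $\nabla^2q(\bar y)$ which is *necessary and sufficient* for these derivatives to determine the tangent cone in (2) among all $C^2$ systems. In the setting of [15], this equivalence needs neither a qualification condition nor a multiplier. For semialgebraic cones, such as the second-order and semidefinite cones, it holds whenever a multiplier exists.

The error bound refines Gfrerer's metric pseudo-subregularity of order 2 [9]. The point-based condition is related to the 2-regularity of Avakov [2], see also [1], and to the 2-nondegeneracy used under MSCQ in [13]. The question of what two derivatives determine appears in [12, Example 1], which shows that under MFCQ they need not determine the *limiting* normal cone to $\operatorname{Gr}\widehat N_\Gamma$.

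Section 2 introduces the error bound and derives two consequences of it. Section 3 contains the main results. Section 4 applies them to isolated calmness and to optimality conditions, and gives examples.

All spaces are Euclidean, $\mathbb B$ is the closed unit ball, $K^0$ is the negative polar of a cone $K$, $\operatorname{Gr}\Phi$ is the graph of $\Phi$, and $\alpha_+=\max\{\alpha,0\}$.

## 2 Preliminaries

For any set $\Omega$ and any point $z$ we put $T_\Omega(z):=\operatorname{Lim\,sup}_{t\downarrow0}(\Omega-z)/t$. The *regular normal cone* is $\widehat N_\Omega(z):=(T_\Omega(z))^0$ for $z\in\Omega$, and it is empty otherwise. For a closed convex cone $K$ and $a\in K$ it equals $N_K(a)=K^0\cap\{a\}^\perp$.

The *graphical derivative* $D\Phi(\bar u,\bar w)$ of a multifunction $\Phi$ has the graph $T_{\operatorname{Gr}\Phi}(\bar u,\bar w)$. The *regular coderivative* is given by
$$\widehat D^*\Phi(\bar u,\bar w)(w^*):=\{u^*\mid(u^*,-w^*)\in\widehat N_{\operatorname{Gr}\Phi}(\bar u,\bar w)\}.$$

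If a smooth function $\varphi$ attains its maximum over $\Gamma$ at $y$, then $\nabla\varphi(y)\in\widehat N_\Gamma(y)$. In particular, without any qualification condition,

$$\nabla q(y)^TN_D(q(y))\subset\widehat N_\Gamma(y)\quad\text{for all }y\in\Gamma.\tag{3}$$

**Throughout, $D\subset\mathbb R^l$ is a closed convex cone, $\bar y=0$, $q(0)=0$ and $\bar v\in\widehat N_\Gamma(0)$.** An inequality system takes this form locally after a translation and the removal of inactive constraints. A $C^2$-cone reducible constraint [4, Definition 3.135] takes it after composition with the reduction map.

Put $A:=\nabla q(0)$, $Q(a):=\frac12\nabla^2q(0)(a,a)$ and $r(y):=\operatorname{dist}(q(y),D)$. Then $\langle H(\lambda)a,a\rangle=2\langle\lambda,Q(a)\rangle$. We shall constantly use the expansions

$$q(y)=Ay+Q(y)+o(\|y\|^2),\qquad \nabla q(y)^T\lambda=A^T\lambda+H(\lambda)y+\|\lambda\|\,o(\|y\|),$$

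the second of which is uniform in $\lambda$. Define

$$\begin{aligned}\Lambda&:=\{\lambda\in D^0\mid A^T\lambda=\bar v\},& M&:=\{\mu\in D^0\mid A^T\mu=0\},\\ L&:=\{a\mid Aa\in D\},& C&:=\{a\in L\mid\langle\mu,Q(a)\rangle\le0\ \ \forall\mu\in M\},\\ K&:=L\cap\{\bar v\}^\perp,& K_2&:=C\cap\{\bar v\}^\perp.\end{aligned}$$

The closed cones $C$ and $K_2$ need not be convex. For $a\in K_2$ let

$$\Lambda(a):=\operatorname*{arg\,max}_{\lambda\in\Lambda}\langle\lambda,Q(a)\rangle,\qquad M(a):=\{\mu\in M\mid\langle\mu,Q(a)\rangle=0\}.$$

The set $\Lambda(a)$ may be empty.

For $y\in\Gamma$ and $\mu\in M$ we have $0\ge\langle\mu,q(y)\rangle=\langle\mu,Q(y)\rangle+o(\|y\|^2)$. Together with $T_\Gamma(0)\subset L$ this gives

$$T_\Gamma(0)\subset C.\tag{4}$$

Since $M^0=\operatorname{cl}(D+\operatorname{Range}A)$, for each $d\in C$ there are sequences with

$$u_k\in\mathbb R^m,\qquad p_k\in D,\qquad p_k-Au_k\to Q(d).\tag{5}$$

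MSCQ requires that $\operatorname{dist}(y,\Gamma)\le\kappa r(y)$ for some $\kappa$ and all $y$ near $0$. We replace it by the following property.

**Definition 1.** The *weighted error bound* (WEB) holds for $\bar v$ in a direction $d\ne0$ if there are $\kappa,\delta>0$ such that for each $y$ in
$$\mathcal V:=\Big\{y\ \Big|\ 0<\|y\|<\delta,\ \big\|\tfrac y{\|y\|}-\tfrac d{\|d\|}\big\|<\delta\Big\}$$
there is $y'\in\Gamma$ with

$$\|y\|\,\|y-y'\|+\langle\bar v,y-y'\rangle_+\le\kappa\,r(y).\tag{6}$$

MSCQ implies WEB for every $\bar v$ in every direction. Under WEB, however, the distance to $\Gamma$ may be as large as $\kappa r(y)/\|y\|$. Only the loss in the functional $\langle\bar v,\cdot\rangle$ has to be of order $r(y)$. For $\bar v=0$, (6) is the estimate defining directional metric pseudo-subregularity of order 2 [9].

The next two lemmas extend the multiplier bound and the approximate duality known under MSCQ, cf. [10, Propositions 2.1 and 3.2] and [14].

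**Lemma 1.** *Let $\kappa$ and $\mathcal V$ be as in Definition 1, $y\in\Gamma\cap\mathcal V$ and $v\in\widehat N_\Gamma(y)$. Then there is $\lambda\in N_D(q(y))$ with*

$$\nabla q(y)^T\lambda=v,\qquad\|\lambda\|\le\kappa\max\Big\{1,\frac{\|v-\bar v\|}{\|y\|}\Big\}.$$

*Proof.* Denote the maximum by $c$. Fix $e\in\mathbb R^m$ and let $z=y+\tau e$ with $\tau\downarrow0$. By the convexity of $D$, $r(z)=\tau\vartheta(e)+o(\tau)$, where

$$\vartheta(e):=\operatorname{dist}\big(\nabla q(y)e,T_D(q(y))\big)=\max\{\langle\lambda,\nabla q(y)e\rangle\mid\lambda\in N_D(q(y))\cap\mathbb B\}.$$

For small $\tau$ we have $z\in\mathcal V$. Let $z'\in\Gamma$ correspond to $z$ in (6). Then $\|z-z'\|=O(\tau)$, and hence $\langle v,z'-y\rangle\le o(\tau)$. Therefore

$$\tau\langle v,e\rangle\le\langle v,z-z'\rangle+o(\tau)\le\langle\bar v,z-z'\rangle_++c\|y\|\|z-z'\|+o(\tau)\le c\kappa\tau\vartheta(e)+o(\tau).$$

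So $\langle v,e\rangle\le c\kappa\vartheta(e)$ for all $e$. The claim follows because $\vartheta$ is the support function of the compact convex set $\nabla q(y)^T(N_D(q(y))\cap\mathbb B)$. □

**Lemma 2.** *Let WEB hold for $\bar v$ in a direction $d\in C\setminus\{0\}$. Then there are points $z(t)\in\Gamma$ with $z(t)=td+o(t)$ as $t\downarrow0$. If $d\in K_2$ and $\lambda\in\Lambda(d)$, they can be chosen so that $\langle\lambda,q(z(t))\rangle=o(t^2)$.*

*Proof.* Take sequences as in (5). Let $k(t)\to\infty$ so slowly that $tu_{k(t)}\to0$, and put $y(t):=td+t^2u_{k(t)}$. Then $q(y(t))=tAd+t^2p_{k(t)}+o(t^2)$, so $r(y(t))=o(t^2)$. By (6) there are $z(t)\in\Gamma$ with

$$z(t)=td+o(t),\qquad\langle\bar v,z(t)\rangle\ge\langle\bar v,y(t)\rangle+o(t^2).\tag{7}$$

For the second claim, consider the convex cone
$$G:=\{(p-Au,\alpha)\mid p\in D,\ u\in\mathbb R^m,\ \alpha\ge-\langle\bar v,u\rangle\}.$$
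Its polar consists of the pairs $(\pi,-\gamma)$ with $\pi\in D^0$, $\gamma\ge0$ and $A^T\pi=\gamma\bar v$. Each such pair satisfies $\langle\pi,Q(d)\rangle\le\gamma\langle\lambda,Q(d)\rangle$. For $\gamma>0$ this holds because $\lambda\in\Lambda(d)$, and for $\gamma=0$ because $d\in C$.

Hence $(Q(d),\langle\lambda,Q(d)\rangle)\in\operatorname{cl}G$. The sequences in (5) can thus be chosen with $\liminf_k\langle\bar v,u_k\rangle\ge-\langle\lambda,Q(d)\rangle$. Now (7) and $\langle\bar v,d\rangle=0$ give

$$0\ge\langle\lambda,q(z(t))\rangle=\langle\bar v,z(t)\rangle+t^2\langle\lambda,Q(d)\rangle+o(t^2)\ge o(t^2).\qquad\square$$

## 3 Main results

As in [10, 11], we produce tangent vectors by solving auxiliary optimization problems. Here the point and the normal vector must be allowed to move on different scales.

**Lemma 3.** *Let $d\in K_2$ and $\eta\in K_2^0\cap\{d\}^\perp$, and let $s_k,t_k$ be positive numbers tending to $0$. Suppose that $\lambda_k\in\Lambda$ and $z_k\in\Gamma$ satisfy*

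$$(s_k/t_k)\lambda_k\to\sigma,\qquad z_k=s_kd+o(s_k),\qquad\langle\lambda_k,q(z_k)\rangle=o(s_kt_k).$$

*Then there are $(y_k,v_k)\in\operatorname{Gr}\widehat N_\Gamma$ with*
$$y_k=s_kd+o(s_k),\qquad v_k=\bar v+t_k(H(\sigma)d+\eta)+o(t_k).$$

*Proof.* The first term of

$$\varphi_k(y):=\langle\lambda_k,q(y)\rangle+t_k\langle\eta,y\rangle-\frac{t_k}{2s_k}\|y-s_kd\|^2$$

is nonpositive on $\Gamma$. So $\varphi_k$ attains its maximum over $\Gamma$ at some point $y_k=s_kd_k$. Since $\varphi_k(z_k)=o(s_kt_k)$,

$$\frac{\langle\lambda_k,q(y_k)\rangle}{s_kt_k}+\langle\eta,d_k\rangle-\frac12\|d_k-d\|^2\ge o(1).\tag{8}$$

It follows that $d_k$ and the first term of (8) are bounded. As $\langle\lambda_k,q(y_k)\rangle=s_k\langle\bar v,d_k\rangle+O(s_kt_k)$, we obtain $\langle\bar v,d_k\rangle\to0$.

By (4), every cluster point $d'$ of $d_k$ therefore lies in $K_2$, and so $\langle\eta,d'\rangle\le0$. Then (8) forces $d'=d$. Thus $d_k\to d$, and
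$$v_k:=\nabla\varphi_k(y_k)=\nabla q(y_k)^T\lambda_k+t_k\eta-t_k(d_k-d)$$
has the required properties. □

Define $\Psi[\mathbb R^m\rightrightarrows\mathbb R^m]$ by $\Psi(a):=\emptyset$ for $a\notin K_2$ and

$$\begin{aligned}\Psi(a)&:=\{H(\lambda)a\mid\lambda\in\Lambda(a)\}+N_K(a)\qquad\text{for }a\in K_2\setminus\{0\},\\ \Psi(0)&:=K_2^0\ \cup\bigcup_{d\in K_2\setminus\{0\}}\big(\{H(\mu)d\mid\mu\in M(d)\}+N_K(d)\big).\end{aligned}$$

Further, put

$$W:=\{w\in\operatorname{cl}\operatorname{conv}K_2\mid\langle H(\mu)d,w\rangle\le0\ \text{ for all }d\in K_2,\ \mu\in M(d)\}.$$

Both $\Psi$ and $W$ depend on $q$ only through $\nabla q(0)$ and $\nabla^2q(0)$.

**Theorem 4.** *Suppose that $\Lambda\ne\emptyset$.*

*(i) Let $a\neq0$. If $a\notin C$, or if WEB holds for $\bar v$ in the direction $a$, then $D\widehat N_\Gamma(0,\bar v)(a)=\Psi(a)$.*

*(ii) If WEB holds for $\bar v$ in every direction from $C\setminus\{0\}$, then*

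$$T_{\operatorname{Gr}\widehat N_\Gamma}(0,\bar v)=\operatorname{Gr}\Psi,\tag{9}$$

$$\widehat N_{\operatorname{Gr}\widehat N_\Gamma}(0,\bar v)=\{(y^*,v^*)\mid v^*\in W,\ \langle y^*+H(\lambda)v^*,a\rangle\le0\ \ \forall a\in K_2,\ \lambda\in\Lambda(a)\}.\tag{10}$$

*Proof.* For $a\notin C$ both sets in (i) are empty, by (4). We prove the rest of (i) together with (9). When $a\ne0$, the argument uses WEB only in the direction $a$.

*The inclusion "$\supset$".* Let $b\in\Psi(a)$, $t_k\downarrow0$ and $\bar\lambda\in\Lambda$. Note that $K^0\subset K_2^0$. We apply Lemma 3 in one of three ways.

1. Let $a\ne0$ and $b=H(\lambda)a+\eta$ with $\lambda\in\Lambda(a)$, $\eta\in N_K(a)$. Take $d=a$, $s_k=t_k$, $\lambda_k=\lambda$, and $z_k=z(t_k)$ from the second part of Lemma 2.

2. Let $a=0$ and $b\in K_2^0$. Take $d=0$, $\eta=b$, $s_k=t_k$, $\lambda_k=\bar\lambda$ and $z_k=0$.

3. Let $a=0$ and $b=H(\mu)d+\eta$ with $d\in K_2\setminus\{0\}$, $\mu\in M(d)$, $\eta\in N_K(d)$. The points $z(s)=sd+o(s)$ from Lemma 2 satisfy $\langle\bar\lambda,q(z(s))\rangle=o(s)$ and $\langle\mu,q(z(s))\rangle=o(s^2)$. Choose $s_k\in(0,t_k^2]$ so small that $|\langle\bar\lambda,q(z(s_k))\rangle|\le s_kt_k^2$. Take $z_k=z(s_k)$ and $\lambda_k=\bar\lambda+(t_k/s_k)\mu$, so that $\sigma=\mu$.

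In each case Lemma 3 yields $(y_k,v_k)\in\operatorname{Gr}\widehat N_\Gamma$ with $(y_k,v_k-\bar v)/t_k\to(a,b)$.

*The inclusion "$\subset$".* Let $t_k\downarrow0$, $y_k/t_k\to a$, $b_k\to b$ and $\bar v+t_kb_k\in\widehat N_\Gamma(y_k)$.

Suppose first that $y_k=0$ infinitely often, so that $a=0$. By Lemma 2, $K_2\subset T_\Gamma(0)\cap\{\bar v\}^\perp$. Hence $b_k\in K_2^0$ for these $k$, and $b\in K_2^0\subset\Psi(0)$.

Otherwise we may assume that $s_k:=\|y_k\|>0$ and $y_k/s_k\to d\in C$. Then $s_k/t_k\to\|a\|$ and $a=\|a\|d$. For large $k$, Lemma 1 provides $\lambda_k\in N_D(q(y_k))$ with

$$\nabla q(y_k)^T\lambda_k=\bar v+t_kb_k,\qquad(s_k/t_k)\|\lambda_k\|\le\kappa\max\{s_k/t_k,\|b_k\|\}.$$

Along a subsequence, $(s_k/t_k)\lambda_k\to\sigma\in D^0$. Expanding $\nabla q(y_k)^T\lambda_k$, we get

$$\eta_k:=\frac{A^T\lambda_k-\bar v}{t_k}\to\eta:=b-H(\sigma)d.$$

In particular $A^T\lambda_k\to\bar v$, so $A^T\sigma=\|a\|\bar v$. Each $\eta_k$ lies in $K^0$, hence so does $\eta$. Expanding the equality $\langle\lambda_k,q(y_k)\rangle=0$ gives

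$$\frac{\langle\bar v,y_k\rangle}{s_kt_k}\to-\langle\eta,d\rangle-\langle\sigma,Q(d)\rangle.\tag{11}$$

Thus $\langle\bar v,d\rangle=0$, that is, $d\in K_2$. For any $\lambda\in\Lambda$ we have
$$0\ge\langle\lambda,q(y_k)\rangle=\langle\bar v,y_k\rangle+s_k^2\langle\lambda,Q(d)\rangle+o(s_k^2).$$
Dividing by $s_kt_k$ and using (11), we arrive at

$$\big\langle\|a\|\lambda-\sigma,Q(d)\big\rangle\le\langle\eta,d\rangle\le0\qquad\text{for all }\lambda\in\Lambda.\tag{12}$$

If $a\ne0$, then $\hat\lambda:=\sigma/\|a\|\in\Lambda$. Inserting $\hat\lambda$ in (12) gives $\langle\eta,d\rangle=0$, and (12) also shows that $\hat\lambda\in\Lambda(a)$. So $b=H(\hat\lambda)a+\eta\in\Psi(a)$.

If $a=0$, then $\sigma\in M$, and $\langle\sigma,Q(d)\rangle\le0$ because $d\in C$. Now (12) gives $\langle\sigma,Q(d)\rangle=\langle\eta,d\rangle=0$. So $b=H(\sigma)d+\eta\in\Psi(0)$.

*Formula (10).* We compute the polar of $\operatorname{Gr}\Psi$. The part $\{0\}\times K_2^0$ imposes the condition $v^*\in\operatorname{cl}\operatorname{conv}K_2$. Such a $v^*$ lies in $K$, so the summands $N_K(\cdot)$, which contain $0$ and lie in $K^0$, impose nothing further. The vectors $(0,H(\mu)d)$ and $(a,H(\lambda)a)$ give the remaining inequalities in (10). □

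**Remark 1.** Under MSCQ one has $\Lambda\ne\emptyset$ and $T_\Gamma(0)=L$, cf. [10, Section 2]. Then $C=L$ and $K_2=K$, by (4). For $\mu\in M(d)$, the point $d$ maximizes $\langle\mu,Q(\cdot)\rangle$ over $K$, so $H(\mu)d\in N_K(d)$. Hence $\Psi(0)=K^0$ and $W=K$, and (9) becomes the formula of [5, 10, 11].

For inequality systems which also satisfy CRCQ, one has $\Lambda(a)=\Lambda$ for all $a\in K$, see e.g. [6, Section 3]. The same argument then gives $H(\lambda'-\lambda)a\in N_K(a)$ for $\lambda,\lambda'\in\Lambda$. So (9) and (10) reduce to (2).

Next we look for a condition that can be checked from the derivatives at $0$. For $d\in C\setminus\{0\}$ put

$$L_d:=\begin{cases}\{e\in L\mid\langle\bar v,e\rangle\ge0\}&\text{if }\langle\bar v,d\rangle=0,\\ L&\text{otherwise.}\end{cases}$$

If $\Lambda\neq\emptyset$, the first of these cones is $K$.

**Definition 2.** A direction $d\in C\setminus\{0\}$ is *singular* for $\bar v$ if there is $\mu\in M\setminus\{0\}$ with $-H(\mu)d\in L_d^0$.

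Since $d\in L_d\cap C$, such a $\mu$ necessarily satisfies $\langle\mu,Q(d)\rangle=0$. The proof of the next statement follows the usual variational scheme for error bounds, cf. [8, 9].

**Proposition 5.** *If $\Lambda\ne\emptyset$ and $d\in C\setminus\{0\}$ is not singular for $\bar v$, then WEB holds for $\bar v$ in the direction $d$.*

*Proof.* Let $\|d\|=1$ and suppose that WEB fails. Then there are $y_k\neq0$ with $t_k:=\|y_k\|\to0$, $y_k/t_k\to d$ and

$$\rho_k(y_k-y')>k\,r(y_k)\quad\text{for all }y'\in\Gamma,\qquad\text{where }\rho_k(z):=t_k\|z\|+\langle\bar v,z\rangle_+.\tag{13}$$

For $\bar\lambda\in\Lambda$ we have
$$\langle\bar v,y_k\rangle=\langle\bar\lambda,q(y_k)\rangle+O(t_k^2)\le\|\bar\lambda\|r(y_k)+O(t_k^2).$$
So (13) with $y'=0$ gives $k\,r(y_k)=O(t_k^2)$.

Let $z_k$ minimize the coercive function $y\mapsto r(y)+k^{-1/2}\rho_k(y_k-y)$. Its value at $y_k$ is $r(y_k)$, and by (13) its values on $\Gamma$ are larger. Consequently,

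$$z_k\notin\Gamma,\qquad r(z_k)=o(t_k^2),\qquad\|z_k-y_k\|\le\sqrt k\,r(y_k)/t_k=o(t_k).$$

Let $\lambda_k$ be the gradient of $\operatorname{dist}(\cdot,D)$ at $q(z_k)\notin D$. It is a unit vector in $D^0$, and $\langle\lambda_k,q(z_k)\rangle=r(z_k)$. The subgradients of $\rho_k$ lie in $t_k\mathbb B+[0,1]\bar v$. So the optimality of $z_k$ implies

$$\nabla q(z_k)^T\lambda_k=\beta_k\bar v+o(t_k)\qquad\text{with }0\le\beta_k\le k^{-1/2}.$$

Along a subsequence, $\lambda_k\to\mu\in M\setminus\{0\}$ and
$$\eta_k:=(A^T\lambda_k-\beta_k\bar v)/t_k\to-H(\mu)d.$$
Moreover,

$$\langle\eta_k,e\rangle\le-(\beta_k/t_k)\langle\bar v,e\rangle\qquad\text{for all }e\in L.\tag{14}$$

If $\langle\bar v,d\rangle=0$, then (14) gives $-H(\mu)d\in L_d^0$, a contradiction.

Let $\langle\bar v,d\rangle\ne0$. From

$$o(t_k^2)=\langle\lambda_k,q(z_k)\rangle=\beta_k\langle\bar v,z_k\rangle+t_k\langle\eta_k,z_k\rangle+t_k^2\langle\mu,Q(d)\rangle+o(t_k^2)$$

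we see that $\beta_k/t_k$ converges to the number $\beta$ given by $\beta\langle\bar v,d\rangle=\langle\mu,Q(d)\rangle$. By (14), $\langle H(\mu)d,e\rangle\ge\beta\langle\bar v,e\rangle$ for all $e\in L$. Taking $e=d$ gives $\langle\mu,Q(d)\rangle\ge0$. As $d\in C$, this number vanishes, and so $\beta=0$. Thus $-H(\mu)d\in L^0$, again a contradiction. □

Let $\mathcal Q$ be the set of all $C^2$ mappings $\tilde q$ with
$$\tilde q(0)=0,\qquad\nabla\tilde q(0)=\nabla q(0),\qquad\nabla^2\tilde q(0)=\nabla^2q(0).$$
For $\tilde q\in\mathcal Q$ write $\tilde\Gamma:=\tilde q^{-1}(D)$ and $\mathcal T(\tilde q):=T_{\operatorname{Gr}\widehat N_{\tilde\Gamma}}(0,\bar v)$.

**Proposition 6.** *If $d$ is singular for $\bar v$, then there is $\tilde q\in\mathcal Q$ with $\{d\}\times\mathbb R^m\subset\mathcal T(\tilde q)$.*

*Proof.* Let $\|d\|=1$ and let $\mu$ be as in Definition 2. The cone $L_d^0$ equals $\operatorname{cl}(A^TD^0-\mathbb R_+\bar v)$ if $\langle\bar v,d\rangle=0$, and $\operatorname{cl}(A^TD^0)$ otherwise. So there are $\nu_k\in D^0$ and $\beta_k\ge0$ with

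$$A^T\nu_k-\beta_k\bar v\to-H(\mu)d,\qquad\beta_k\langle\bar v,d\rangle=0.$$

Since $\langle\mu,Q(d)\rangle=0$, it follows that $\langle\nu_k,Ad\rangle\to0$. For the same reason, the sequences $u_k,p_k$ from (5) satisfy $\langle\mu,p_k\rangle\to0$.

Let $b_k$ be a sequence having every point of $\mathbb R^m$ as a cluster point. Choose $t_k>0$ with $t_{k+1}\le t_k/2$ and

$$t_k\big(1+\|\nu_k\|+\beta_k+\|u_k\|+\|p_k\|+\|b_k\|\big)^2\to0.$$

We first construct exactly complementary pairs. Put $\pi_k:=\mu+t_k\nu_k\in D^0$, and let $(y_k,w_k)$ maximize

$$\psi_k(y,w):=\langle\pi_k,w\rangle-\frac12\|y-t_kd\|^2-\frac1{2t_k^2}\|w-q(y)\|^2$$

over $\mathbb R^m\times D$. The maximum exists, since all three terms are nonpositive and the upper level sets are bounded. At $y=t_kd+t_k^2u_k$ and $w=t_kAd+t_k^2p_k\in D$ we have $w-q(y)=o(t_k^2)$ and

$$\langle\pi_k,w\rangle=t_k^2\big(\langle\mu,p_k\rangle+\langle\nu_k,Ad\rangle+t_k\langle\nu_k,p_k\rangle\big)=o(t_k^2).$$

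So the maximal value is $o(t_k^2)$, which implies

$$y_k=t_kd+o(t_k),\qquad w_k-q(y_k)=o(t_k^2).\tag{15}$$

Put $\lambda_k:=\pi_k-(w_k-q(y_k))/t_k^2$, so that $\lambda_k\to\mu\ne0$. The optimality conditions read $\lambda_k\in N_D(w_k)$ and $\nabla q(y_k)^T(\pi_k-\lambda_k)=y_k-t_kd$. Hence

$$\nabla q(y_k)^T\lambda_k=t_k\big(A^T\nu_k+H(\mu)d\big)+o(t_k)=t_k\beta_k\bar v+o(t_k).$$

With $\gamma_k:=t_k\beta_k+t_k^2>0$ we therefore have, for large $k$,

$$g_k:=\gamma_k(\bar v+t_kb_k)-\nabla q(y_k)^T\lambda_k=o(t_k),\qquad B_k:=\frac{\lambda_kg_k^T}{\|\lambda_k\|^2}=o(t_k).\tag{16}$$

Now we modify $q$ near the points $y_k$. Let $\chi$ be a $C^\infty$ function which equals $1$ near $0$ and vanishes outside $\frac18\mathbb B$. For $k\ge k_0$, the balls $y_k+\frac{t_k}8\mathbb B$ lie in the pairwise disjoint shells $\{\frac34t_k<\|y\|<\frac54t_k\}$. Define

$$\tilde q(y):=q(y)+\sum_{k\ge k_0}\chi\Big(\frac{y-y_k}{t_k}\Big)\big(w_k-q(y_k)+B_k(y-y_k)\big).$$

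By (15) and (16), the $k$th summand and its first and second derivatives are uniformly $o(t_k^2)$, $o(t_k)$ and $o(1)$, respectively. Thus $\tilde q\in\mathcal Q$.

Moreover, $\tilde q(y_k)=w_k\in D$ and $\nabla\tilde q(y_k)^T\lambda_k=\gamma_k(\bar v+t_kb_k)$. By (3), $\bar v+t_kb_k\in\widehat N_{\tilde\Gamma}(y_k)$. The claim follows from (15) and the choice of $b_k$. □

**Theorem 7.** *(i) Let $\Lambda\ne\emptyset$ and $a\ne0$. Then $D\widehat N_{\tilde\Gamma}(0,\bar v)(a)=\Psi(a)$ for all $\tilde q\in\mathcal Q$ if and only if $a$ is not singular for $\bar v$.*

*(ii) Suppose that $\Lambda\ne\emptyset$ or that $A^TD^0$ is closed; the latter holds for every polyhedral $D$. Then the following are equivalent:*

*(a) no direction is singular for $\bar v$;*

*(b) $\mathcal T(\tilde q)=\operatorname{Gr}\Psi$ for all $\tilde q\in\mathcal Q$.*

*If in addition $D$ is semialgebraic, they are also equivalent to*

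*(c) $\mathcal T(\tilde q)$ is the same for all $\tilde q\in\mathcal Q$.*

*Under (a), one has $\bar v\in\widehat N_{\tilde\Gamma}(0)$, and (10) holds for $\tilde\Gamma$, for every $\tilde q\in\mathcal Q$.*

*Proof.* The singular directions are the same for all $\tilde q\in\mathcal Q$. So the "if" part of (i) follows from Proposition 5 and Theorem 4(i). For $a\ne0$, the function $\langle\cdot,a\rangle$ is constant on $\Psi(a)$, whence $\Psi(a)\ne\mathbb R^m$. Proposition 6 now gives the "only if" part, and also (b)⇒(a). The implication (b)⇒(c) is trivial.

*(c)⇒(a).* Consider the mapping $\hat q(y):=Ay+Q(y)$, which belongs to $\mathcal Q$. The set $\hat q^{-1}(D)$ is semialgebraic. The subdifferential of a semialgebraic function on $\mathbb R^m$ has a graph of dimension at most $m$ [7]. So the graph $\mathcal G$ of the regular normal cone mapping to $\hat q^{-1}(D)$ is semialgebraic of dimension at most $m$.

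The set $Z:=\{(t,\zeta)\mid t>0,\ (0,\bar v)+t\zeta\in\mathcal G\}$ then has dimension at most $m+1$. The set $\operatorname{cl}Z\setminus Z$ has smaller dimension [3, Proposition 2.8.13] and contains $\{0\}\times\mathcal T(\hat q)$. Thus $\dim\mathcal T(\hat q)\le m$. If a singular direction $d$ existed, Proposition 6 would give a cone $\mathcal T(\tilde q)$ containing the $(m+1)$-dimensional set $\mathbb R_+d\times\mathbb R^m$. This contradicts (c).

*(a)⇒(b) and the last assertion.* If $\Lambda\ne\emptyset$, apply (3), Proposition 5 and Theorem 4(ii). So let $\Lambda=\emptyset$. Then $\bar v\notin A^TD^0=L^0$.

Since $L^0\subset L_d^0$, no direction is singular for the zero normal vector, which has the multiplier $0$. By Proposition 5, every $\tilde q\in\mathcal Q$ satisfies WEB for $0$ in all directions from $C\setminus\{0\}$. Lemma 2 and (4) give $T_{\tilde\Gamma}(0)=C$. This applies to $q$ as well, so $\bar v\in C^0=\widehat N_{\tilde\Gamma}(0)$. Fix $\tilde q\in\mathcal Q$.

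We claim that there is no sequence $(y_k,v_k)\to(0,\bar v)$ in $\operatorname{Gr}\widehat N_{\tilde\Gamma}$ with $s_k:=\|y_k\|>0$. Suppose there is one, and assume that $y_k/s_k\to d\in C$. Lemma 1, with $0$ in place of $\bar v$, gives multipliers $\lambda_k$ for $v_k$ such that $s_k\lambda_k$ is bounded. Along a subsequence,

$$s_k\lambda_k\to\sigma,\qquad A^T\lambda_k\to\eta:=\bar v-H(\sigma)d\in L^0,$$

and hence $\sigma\in M$. Dividing $\langle\lambda_k,\tilde q(y_k)\rangle=0$ by $s_k$, we get $\langle\eta,d\rangle+\langle\sigma,Q(d)\rangle=0$. Both terms are nonpositive, so both vanish, and $\langle\bar v,d\rangle=0$. Therefore $-H(\sigma)d=\eta-\bar v\in L_d^0$. By (a), $\sigma=0$. But then $\bar v=\eta\in L^0$, and this contradiction proves the claim.

Next we show that $K_2=\{0\}$. Suppose that $d\in K_2\setminus\{0\}$, and let $y(t)$ be a point of $\tilde\Gamma$ nearest to $t(\bar v+d)$. By Lemma 2, $\|\bar v+d-y(t)/t\|\le\|\bar v\|+o(1)$ as $t\downarrow0$. Every cluster point $c$ of $y(t)/t$ lies in $C$, and so

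$$\|\bar v\|^2\ge\|\bar v+d-c\|^2\ge\|\bar v\|^2+\|d-c\|^2.$$

Hence $y(t)/t\to d\neq0$. The vectors $\bar v+d-y(t)/t\in\widehat N_{\tilde\Gamma}(y(t))$ then tend to $\bar v$, contrary to the claim.

Thus $K_2=\{0\}$, and therefore $\bar v\in\operatorname{int}C^0$. Together with the claim, this shows that $\operatorname{Gr}\widehat N_{\tilde\Gamma}$ coincides near $(0,\bar v)$ with $\{0\}\times\mathbb R^m=\operatorname{Gr}\Psi$. So (b) holds, and (10) follows by polarity as before. □

**Remark 2.** There are no singular directions under the Robinson qualification condition, which means $M=\{0\}$. The same is true under the second-order condition of [8], which requires $\langle\mu,Q(d)\rangle<0$ for all nonzero $\mu\in M$ and $d\in L$.

Now let $D=\mathbb R^l_-$, $\Lambda\neq\emptyset$, $d\in C\setminus\{0\}$ and $I:=\{i\mid(Ad)_i=0\}$. The mapping $(q_i)_{i\in I}$ is 2-regular in the direction $d$ if and only if $A^T\mu=0$ and $H(\mu)d+A^T\nu=0$ imply $\mu=0$, for all $\mu,\nu$ supported in $I$ [12, Proposition 2]. In that case $d$ is not singular. Indeed, Definition 2 would give $-H(\mu)d=A^T(\nu-\beta\bar\lambda)$ with $\nu\ge0$, $\beta\ge0$, $\bar\lambda\in\Lambda$ and $\beta\langle\bar v,d\rangle=0$. The nonnegative vectors $\mu$, $\nu$ and $\beta\bar\lambda$ are then orthogonal to $Ad$, hence supported in $I$, which forces $\mu=0$.

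We return to the GE (1). Let $(\bar x,0)\in\operatorname{Gr}S$ and $\bar v:=-F(\bar x,0)$. Write $F_x,F_y$ for the partial Jacobians of $F$ at $(\bar x,0)$, and put $\mathcal L(\lambda):=F_y+H(\lambda)$.

**Theorem 8.** *Suppose that $\Lambda\ne\emptyset$ and that WEB holds for $\bar v$ in every direction from $C\setminus\{0\}$. Then*

$$DS(\bar x,0)(h)\subset\{a\mid0\in F_xh+F_ya+\Psi(a)\}\qquad\text{for all }h\in\mathbb R^n.\tag{17}$$

*If $F_x$ is surjective, then (17) is an equality and, for all $y^*\in\mathbb R^m$,*

$$\widehat D^*S(\bar x,0)(y^*)=\{F_x^Tb\mid-b\in W,\ \langle y^*+\mathcal L(\lambda)^Tb,a\rangle\ge0\ \ \forall a\in K_2,\ \lambda\in\Lambda(a)\}.\tag{18}$$

*Proof.* The set $\operatorname{Gr}S$ is the preimage of $\operatorname{Gr}\widehat N_\Gamma$ under $(x,y)\mapsto(y,-F(x,y))$. So (17) follows from (9). If $F_x$ is surjective, so is the Jacobian of this mapping. The remaining claims then follow from (9), (10) and the change of coordinates rule [18, Exercise 6.7]. □

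## 4 Applications

The map $S$ has the *isolated calmness* property at $(\bar x,0)$ if there is $\kappa\ge0$ such that $\|y\|\le\kappa\|x-\bar x\|$ for all $(x,y)\in\operatorname{Gr}S$ near $(\bar x,0)$. By [16], this is equivalent to $DS(\bar x,0)(0)=\{0\}$.

**Theorem 9.** *Suppose that $\Lambda\ne\emptyset$ and that WEB holds for $\bar v$ in every direction from $C\setminus\{0\}$. Then $S$ has the isolated calmness property at $(\bar x,0)$ provided*

$$0\notin\mathcal L(\lambda)a+N_K(a)\qquad\text{for all }a\in K_2\setminus\{0\},\ \lambda\in\Lambda(a).\tag{19}$$

*If $F_x$ is surjective, then (19) is also necessary.*

*Proof.* Apply Theorem 8 with $h=0$. □

**Example 1.** Let $D=\mathbb R^2_-$ and $q(y)=(y_1^2-y_3,\ y_3-y_2^2)$, and take $\bar v=(0,0,-1)$. Then

$$M=\mathbb R_+(1,1),\qquad\Lambda=\{(1+\tau,\tau)\mid\tau\ge0\},$$
$$L=K=\{a\mid a_3=0\},\qquad C=K_2=\{a\in K\mid|a_1|\le|a_2|\}.$$

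For $\mu=(1,1)$ and $d\in C\setminus\{0\}$, the vector $-H(\mu)d=(-2d_1,2d_2,0)$ does not lie in $K^0=\{0\}^2\times\mathbb R$. So no direction is singular, and WEB holds in all directions from $C\setminus\{0\}$. The cone $T_\Gamma(0)=C$ is not convex. Hence no description of $\Gamma$ in the form (1) satisfies MSCQ.

By Theorem 4, the graphical derivative at $a\in K_2$ equals

$$\Psi(a)=\begin{cases}\{2a_1\}\times\{0\}\times\mathbb R&\text{if }|a_1|<|a_2|,\\ \{(2(1+\tau)a_1,-2\tau a_2)\mid\tau\ge0\}\times\mathbb R&\text{if }|a_1|=|a_2|\ne0,\\ \{b\mid|b_1|=|b_2|\}&\text{if }a=0.\end{cases}$$

The formula known under MSCQ is false here: at $a=0$ it gives the line $K^0$ instead of two planes.

Now let $F(x,y)=x+(0,\alpha y_2,0)$ and $\bar x=(0,0,1)$. A violation of (19) requires $a_1=0$ and then $\alpha a_2=0$. So $S$ has the isolated calmness property at $(\bar x,0)$ if and only if $\alpha\ne0$. △

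**Example 2.** Let $D$ be the cone of negative semidefinite $2\times2$ matrices, with the trace inner product. For $c\in\mathbb R$ take

$$q(y)=-\begin{pmatrix}y_1&y_2\\y_2&y_3^2-y_1^2\end{pmatrix},\qquad\bar v=(-1,-2c,0).$$

Here $\Lambda=\{\lambda\mid\lambda_{11}=1,\ \lambda_{12}=c,\ \lambda_{22}\ge c^2\}$, $M=\mathbb R_+\operatorname{diag}(0,1)$ and $\langle\lambda,Q(a)\rangle=\lambda_{22}(a_1^2-a_3^2)$. The cone $C=\{a\mid a_2=0,\ 0\le a_1\le|a_3|\}$ differs from $L$, so MSCQ fails.

A singular direction would satisfy $d_1=|d_3|>0$. It would also satisfy $d_3=0$, because $L_d$ contains the line $K=K_2=\{0\}^2\times\mathbb R$. So there is none, and (9) yields

$$T_{\operatorname{Gr}\widehat N_\Gamma}(0,\bar v)=\{(a,b)\mid a_1=a_2=0,\ b_3=-2c^2a_3\}.\qquad\triangle$$

**Example 3.** Let $D=\mathbb R^3_-$ and $d=(1,0)$.

(a) WEB can hold in a singular direction although MSCQ fails. Take $q(y)=(-y_1,-y_2,y_1y_2)$ and $\bar v\in\mathbb R^2_-$. Then $C\ne L$ consists of the two nonnegative half-axes, and $d$ is singular with $\mu=(0,0,1)$. Near the direction $d$, (6) holds with $y'=(y_1,0)$. Indeed, $r(y)\ge|y_2|$ if $y_2\le0$, while $r(y)=y_1y_2$ and $\bar v_2y_2\le0$ if $y_2>0$. By symmetry, Theorem 4(ii) applies.

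(b) The second term in (6) cannot be omitted. Take $q(y)=(y_2,\,-y_1,\,y_1(y_2+y_1^2))$ and $\bar v=(0,1)$, so that $\Gamma=\{y\mid y_1\ge0,\ y_2\le-y_1^2\}$. Near the direction $d$ one has $\|y\|\operatorname{dist}(y,\Gamma)\le2r(y)$. Nevertheless $D\widehat N_\Gamma(0,\bar v)(d)=\{2\}\times\mathbb R$, whereas $\Psi(d)=\{0\}\times\mathbb R$. △

Finally, for a $C^1$ function $f$, consider the mathematical program with equilibrium constraints

$$\text{minimize }f(x,y)\quad\text{subject to}\quad0\in F(x,y)+\widehat N_\Gamma(y).\tag{20}$$

**Theorem 10.** *Let $(\bar x,0)$ be a local solution of (20). Suppose that $F_x$ is surjective, $\Lambda\ne\emptyset$, and WEB holds for $\bar v$ in every direction from $C\setminus\{0\}$. Then there is $\bar b\in-W$ such that*

$$\nabla_xf(\bar x,0)+F_x^T\bar b=0,\qquad\langle\nabla_yf(\bar x,0)+\mathcal L(\lambda)^T\bar b,a\rangle\ge0\quad\text{for all }a\in K_2,\ \lambda\in\Lambda(a).$$

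*Proof.* Local optimality gives $-\nabla f(\bar x,0)\in\widehat N_{\operatorname{Gr}S}(\bar x,0)$. It remains to apply (18) with $y^*=\nabla_yf(\bar x,0)$. □

## 5 Conclusion

Exact formulas for the graphical derivative and the regular coderivative of $\widehat N_\Gamma$ require neither the prox-regularity used in [15] nor metric subregularity. A multiplier and the weighted error bound suffice. For systems of finitely many $C^2$ inequalities, Theorem 7 settles when the first two derivatives at the reference point determine the graphical derivative. This happens precisely when no direction is singular, and then (9) is the formula.

Two cases are not covered. One is that of singular directions in which WEB fails, where information beyond second derivatives is needed in general. The other is that of normal vectors without a multiplier when $A^TD^0$ is not closed, which can occur only for nonpolyhedral cones.
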